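# On Q and R₀ properties of linear isomorphisms of a convex cone onto its dual

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a proper cone in $R^n$ and let $M$ be a matrix with $M(K)=K^*$. Invertible quadratic representations of the second-order cone are examples, and for these Malik and Mohan proved that the $\mathbf Q$ and $\mathbf R_0$ properties of the linear complementarity problem coincide. We study this equivalence without assuming any algebraic structure on $K$. If $M$ is symmetric, each property is equivalent to positive definiteness. If all nontrivial faces of $K$ are rays, each is equivalent to $M$ being congruent to an orthogonal matrix without the eigenvalue $-1$. The two properties also coincide, for every $K$, when $\operatorname{rank}(M-M^{\mathrm T})\le2$ or $n\le4$. Both bounds are sharp: some self-dual cone in $R^5$ has an orthogonal automorphism of order three with the $\mathbf Q$-property but not the $\mathbf R_0$-property. Finally, a homogeneous cone is symmetric if and only if some linear isomorphism onto its dual has the $\mathbf R_0$-property. This weakens the self-duality hypothesis of the Koecher–Vinberg theorem.

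*AMS classification:* 90C33; 15A48; 52A20

*Keywords:* Self-dual cone; Homogeneous cone; Face; $\mathbf R_0$-property; $\mathbf Q$-property

## 1. Introduction

Let $K\subseteq R^n$ be a *proper cone*, that is, a pointed closed convex cone with nonempty interior, and let $K^*$ be its dual. For a real square matrix $M$ and $q\in R^n$, the problem LCP$(M,q)$ asks for an $x$ such that
$$x\in K,\qquad Mx+q\in K^*,\qquad \langle x,Mx+q\rangle=0 .$$
The matrix has the $\mathbf Q$-*property* if this problem is solvable for every $q$. It has the $\mathbf R_0$-*property* if zero is the only solution for $q=0$.

Murty [18] showed that the two properties agree for nonnegative matrices on the orthant. They also agree there for symmetric copositive matrices [8], though not for all copositive matrices [17]. Looking for a nonpolyhedral form of Murty's theorem, Malik and Mohan [14] considered the quadratic representations $P_a$ of the second-order cone. For $n\ge3$ they proved that the $\mathbf Q$-property, the $\mathbf R_0$-property, unique solvability and positive definiteness are all equivalent. The semidefinite analogue appears in [19]. The $\mathbf Q$-property was later characterized for the maps $X\mapsto AXA^{\mathrm T}$ by Balaji [1], and for automorphisms of the second-order cone by Mondal and Balaji [15]. By a theorem of Loewy and Schneider [13], these automorphisms are the extreme cone-preserving matrices of rank greater than one.

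All these results concern symmetric cones. Malik and Mohan single out a geometric reason for theirs, namely that the nontrivial faces of the second-order cone are rays. This raises the question of what the equivalence actually depends on.

An invertible $P_a$ maps the cone onto its dual, and this condition makes sense for any cone. We call $M$ a *duality* of $K$ if $M(K)=K^*$, and prove the following.

1. For a symmetric duality of any proper cone, the four conditions of Malik and Mohan are equivalent (Theorem 1). Neither the faces nor a Jordan product play a role.
2. If the nontrivial faces of $K$ are rays, then $\mathbf Q$ and $\mathbf R_0$ are equivalent for every duality, and they are decided by a test on $M$ that does not involve $K$ (Theorem 2).
3. On any proper cone, $\mathbf Q$ and $\mathbf R_0$ are equivalent for a duality if $\operatorname{rank}(M-M^{\mathrm T})\le2$ or $n\le4$ (Theorem 3). For each $n\ge5$ there is a counterexample with $\operatorname{rank}(M-M^{\mathrm T})=4$ (Theorem 4).
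4. A homogeneous cone that has a duality with the $\mathbf R_0$-property is symmetric (Theorem 5).

The last statement bears on the Koecher–Vinberg theorem [6], which identifies the homogeneous self-dual cones with the cones of squares of Euclidean Jordan algebras. In that theorem self-duality cannot be replaced by the mere existence of a duality, even for irreducible cones [10]. The gap between the two hypotheses also arises in reconstructions of quantum theory [3]. Theorem 5 shows that it is enough to have a duality with $\langle x,Mx\rangle\ne0$ for all nonzero $x\in K$. It need not be symmetric or positive definite.

Section 2 collects elementary facts about dualities. The equivalences are proved in Section 3, the counterexample is constructed in Section 4, and homogeneous cones are treated in Section 5.

## 2. Dualities of a proper cone

Throughout, $K$ is a proper cone and $\operatorname{Aut}(K)$ is the group of matrices mapping $K$ onto itself. We call $K$ *strictly convex* if each face other than $\{0\}$ and $K$ is a ray.

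**Example 1.**

(a) The dualities of a self-dual cone are its automorphisms.

(b) For $0<\alpha<1$, the power cone $\{(s,t,w):s,t\ge0,\ s^\alpha t^{1-\alpha}\ge\|w\|\}$ is strictly convex and has the duality $\operatorname{diag}(\alpha,1-\alpha,I)$.

(c) For any proper cone $C$, exchanging the two factors is a symmetric, indefinite duality of $C\times C^*$.

A duality $M$ is invertible. We associate with it
$$[x,y]:=\langle x,My\rangle,\qquad G:=M^{-1}M^{\mathrm T}.$$
Taking duals in $M(K)=K^*$ gives $M^{\mathrm T}(K)=K^*$. Hence $G\in\operatorname{Aut}(K)$. Moreover $\det G=1$, and
$$[x,Gy]=[y,x],\qquad [Gx,Gy]=[x,y]. \tag{1}$$
For $x,y\in K$ we have $[x,y]\ge0$. The inequality is strict if one vector is interior and the other is nonzero. A nonzero $x\in K$ with $[x,x]=0$ will be called *absolute*.

**Proposition 1.** *Let $M$ be a duality of $K$.*

(i) *$M$ has the $\mathbf R_0$-property if and only if there is no absolute vector.*

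(ii) *$M$ has the $\mathbf Q$-property if and only if every $z\in R^n$ can be written as*
$$z=y-x,\qquad x,y\in K,\qquad [x,y]=0. \tag{2}$$

(iii) *The $\mathbf R_0$-property implies the $\mathbf Q$-property.*

**Proof.** Part (i) follows from the definitions. For (ii), put $q=Mz$ and $y=x+z$.

Karamardian's theorem [11] gives the $\mathbf Q$-property when zero is the only solution both for $q=0$ and for some $q\in\operatorname{int}K^*$. The second condition holds because $[x,x]\ge0$ on $K$. This proves (iii). □

For invertible $S$, replacing $(K,M)$ by $(S^{-1}K,S^{\mathrm T}MS)$ preserves all these properties and replaces $G$ by $S^{-1}GS$. Since $\det G=1$, the powers $G^k$, $k\ge0$, are bounded exactly when $G$ is similar to an orthogonal matrix.

**Observation 1.**

(a) *If $d\in\operatorname{int}K$, then $\|G^k\|\le c\|G^kd\|$ with $c$ independent of $k$.*

(b) *If the range of $I-G$ meets $K$ only at zero, then $G$ has bounded powers.*

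(c) *If $G$ has bounded powers and $0\ne a\in K$, then the averages $\frac1m\sum_{k<m}G^ka$ converge to a nonzero fixed vector of $G$.*

**Proof.** (a) For all $v$ in a ball about zero we have $d\pm v\in K$, and hence $G^kd\pm G^kv\in K$. Pointedness of $K$ gives the estimate.

(b) Some $f\in\operatorname{int}K^*$ annihilates the range of $I-G$. Then $\langle f,G^kd\rangle$ is constant, so $G^kd$ is bounded and (a) applies.

(c) The averages converge to a fixed vector because $G$ is similar to an orthogonal matrix. The limit is nonzero because any $f\in\operatorname{int}K^*$ has a positive lower bound on the orbit of $a$. □

**Definition 1.** A matrix is *rotational* if it is congruent to an orthogonal matrix that does not have the eigenvalue $-1$.

**Proposition 2.** *An invertible $M$ is rotational if and only if $G$ has bounded powers and $[z,z]>0$ for every nonzero $z\in\ker(I-G)=\ker(M-M^{\mathrm T})$.*

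**Proof.** Both conditions are invariant under congruence. If $M$ is orthogonal, then $G=M^{-2}$, and $\ker(I-G)$ is the sum of the eigenspaces of $M$ for $1$ and $-1$. The assertion follows in this case.

It remains to show that $M$ is congruent to an orthogonal matrix when $G$ has bounded powers. We may assume that $G$ is orthogonal. By (1), $G$ commutes with $M$, and therefore so does $M^{\mathrm T}=MG$. Thus $M$ is normal, and the factors of its polar decomposition $M=PU$ commute. Hence $P^{-1/2}MP^{-1/2}=U$. □

## 3. Equivalence of Q and R₀-property of a duality

The following lemma extracts spectral information from solvability.

**Lemma 1.** *Let $M$ be a duality with the $\mathbf Q$-property.*

(i) *Every eigenvalue of $G$ has modulus one.*

(ii) *If $p:=z-Gz\in K$, then $[z,z]\ge0$, and the vectors in (2) satisfy $[x,p]=[y,p]=0$.*

**Proof.** From (1) and (2) we obtain, for real $\lambda$,
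$$[x,\lambda z-Gz]=-(\lambda-1)[x,x]-[y,x],\qquad [y,z-Gz]=-[y,x]. \tag{3}$$

(i) Let $\lambda>1$ be a number that is not an eigenvalue of $G$. Choose $z$ with $\lambda z-Gz=d\in\operatorname{int}K$. By (3), $[x,d]\le0$, so $x=0$ and $z\in K$. Then $\lambda z=Gz+d$ is interior, and $\lambda^kz-G^kz\in K$ for all $k\ge0$. By Observation 1(a), the spectral radius of $G$ is at most $\lambda$. Let $\lambda$ decrease to $1$ and use $\det G=1$.

(ii) By (3), the nonnegative numbers $[x,p]$ and $[y,p]$ both equal $-[y,x]\le0$. All three therefore vanish, and $[z,z]=[x,x]+[y,y]\ge0$. □

**Proposition 3.** *A duality $M$ is rotational in each of the following cases:*

(i) *$M$ has the $\mathbf Q$-property and $G$ is diagonalizable over the complex numbers;*

(ii) *$M$ has the $\mathbf Q$-property and the range of $I-G$ meets $K$ only at zero;*

(iii) *$M$ has the $\mathbf R_0$-property.*

**Proof.** We first show that $G$ has bounded powers. In case (i) this follows from Lemma 1(i), and in case (ii) from Observation 1(b). In case (iii), there is a $c>0$ with $[x,x]\ge c\|x\|^2$ on $K$. Since $[G^kd,G^kd]=[d,d]$, Observation 1(a) applies.

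Consequently $R^n=\ker(I-G)\oplus\operatorname{range}(I-G)$. By (1), the summands are orthogonal for the form $[\cdot,\cdot]$, and the form is symmetric on the first one. It is nondegenerate there because $M$ is invertible.

In all three cases $M$ has the $\mathbf Q$-property. Lemma 1(ii) with $p=0$ shows that the form is positive semidefinite on $\ker(I-G)$. It is therefore positive definite there, and Proposition 2 completes the proof. □

**Theorem 1.** *For a symmetric duality $M$ of any proper cone, the following are equivalent:*

(i) *$M$ is positive definite.*

(ii) *LCP$(M,q)$ has a unique solution for every $q$.*

(iii) *$M$ has the $\mathbf R_0$-property.*

(iv) *$M$ has the $\mathbf Q$-property.*

**Proof.** The implications (i) ⇒ (ii) ⇒ (iii) are standard [5], and (iii) ⇒ (iv) is Proposition 1(iii). Assume (iv). Since $G=I$, Lemma 1(ii) shows that the invertible matrix $M$ is positive semidefinite. This gives (i). □

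For $M=P_a$ with $a$ invertible, this recovers the equivalence of these four conditions in [14]. The implication (iii) ⇒ (i) is akin to the maximality theorems for self-conjugate convex functions; see [20].

Gouveia and Lourenço [7] showed that a polyhedral cone is self-dual for some inner product exactly when it has a positive semidefinite slack matrix. Theorem 1 reduces semidefiniteness to an inspection of the diagonal.

**Corollary 1.** *Let $v_1,\dots,v_m$ generate a proper cone $K$, and let $f_1,\dots,f_m$ generate $K^*$. If the matrix $(\langle v_i,f_j\rangle)$ is symmetric with positive diagonal, then it is positive semidefinite, and $K$ is self-dual for some inner product.*

**Proof.** Let $V$ and $F$ have the columns $v_i$ and $f_i$. Both have rank $n$, and $V^{\mathrm T}F=F^{\mathrm T}V$. Their row spaces therefore agree, and $F=MV$ for a symmetric duality $M$. The matrix $V^{\mathrm T}MV$ is nonnegative with positive diagonal, so there is no absolute vector. By Theorem 1, $M$ is positive definite. □

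We now drop the symmetry of $M$.

**Theorem 2.** *For a duality $M$ of a strictly convex proper cone, the following are equivalent:*

(i) *$M$ is rotational.*

(ii) *$M$ has the $\mathbf R_0$-property.*

(iii) *$M$ has the $\mathbf Q$-property.*

**Proof.** (i) ⇒ (ii). Suppose that $a$ is absolute. The proper face $\{u\in K:[a,u]=0\}$ contains $a$ and, by (1), also $Ga$. Hence $Ga=\lambda a$ with $\lambda>0$. Proposition 2 gives $\lambda=1$ and then $[a,a]>0$, a contradiction.

(ii) ⇒ (iii). This is Proposition 1(iii).

(iii) ⇒ (i). Suppose that $p=z-Gz$ is a nonzero element of $K$. By Lemma 1(ii), both vectors in (2) lie in the proper face $\{u\in K:[u,p]=0\}$. Thus $z=\pm a$, where $a$ generates an extreme ray. It follows that $a=Ga+p$ or $Ga=a+p$.

Both $a$ and $Ga$ are extreme. In either case, therefore, $Ga=\lambda a$ with $0<\lambda\ne1$. This contradicts Lemma 1(i). No such $p$ exists, and Proposition 3(ii) applies. □

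**Corollary 2.** *The $\mathbf Q$ and $\mathbf R_0$ properties are equivalent for every duality of a finite product of strictly convex proper cones.*

**Proof.** After splitting each two-dimensional factor into two rays, all factors $K_i$ are indecomposable. Such a decomposition is unique [9], so $M$ maps $K_i$ onto $K^*_{\pi(i)}$ for some permutation $\pi$.

Suppose that $\pi(i)\ne i$. Choose $q_i\notin K_i^*$, and $q_j\in\operatorname{int}K_j^*$ for $j\ne i$. A solution must have $x_j=0$ for $j\ne i$. Then $(Mx+q)_i=q_i\notin K_i^*$, which is impossible. The $\mathbf Q$-property thus forces $M$ to be block diagonal, and Theorem 2 applies to each block. The converse is Proposition 1(iii). □

The next theorem makes no assumption on the faces.

**Theorem 3.** *Let $M$ be a duality of a proper cone in $R^n$. If $\operatorname{rank}(M-M^{\mathrm T})\le2$, or if $n\le4$, then $M$ has the $\mathbf Q$-property if and only if it has the $\mathbf R_0$-property.*

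**Proof.** By Proposition 1(iii), we need only consider $M$ with the $\mathbf Q$-property.

The matrix $I-G$ is singular. Otherwise we could take $p$ interior in Lemma 1(ii), which would give $x=y=0$ and hence $p=0$. So if $n\le4$, the skew matrix $M-M^{\mathrm T}=M(I-G)$ has rank at most two. In view of Theorem 1, we may assume that the range $E$ of $N:=G-I$ is a plane.

*Step 1: $M$ is rotational.* Suppose that $E\cap K\ne\{0\}$. This is a ray or a sector that $G$ maps onto itself. Hence $G|_E$ has a positive eigenvalue, which is $1$ by Lemma 1(i). Since $G$ acts trivially on $R^n/E$ and $\det G=1$, the other eigenvalue of $G|_E$ is also $1$. Thus $N^3=0$.

Choose $d\in\operatorname{int}K$ with $Nd\ne0$. For every integer $k$,
$$G^kd=d+kNd+\tfrac12k(k-1)N^2d\in K .$$
It follows that $N^2d\in K$, and pointedness gives $N^2d\ne0$. The vector $z=-Nd$ satisfies $z-Gz=N^2d\in K$. However, by (1),
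$$[z,z]=[d,(G^{-1}-I)Nd]=-[d,N^2d]<0 .$$
This contradicts Lemma 1(ii). Hence $E\cap K=\{0\}$, and $M$ is rotational by Proposition 3(ii).

After a congruence, we may therefore assume that $M=I\oplus R_\theta$ on $R^{n-2}\times R^2$, where $R_\theta$ is the rotation through an angle $0<\theta<\pi$.

*Step 2: an absolute vector produces a polygon.* Suppose that $a=(a_0,a_1)$ is absolute, so that $\|a_0\|^2+\|a_1\|^2\cos\theta=0$. By Observation 1(c), $a_0\ne0$. Hence $a_1\ne0$ and $\theta>\pi/2$. The orbit of $a$ under $G=I\oplus R_{-2\theta}$ then lies on a circle and has at least three points. It spans the three-dimensional space $W:=\operatorname{span}\{a_0\}\times R^2$.

The functional $[a,\cdot]$ is nonzero on $W$, is nonnegative on the orbit, and vanishes at $a$ and $Ga$. The orbit is therefore not dense in the circle. It is the vertex set of a regular polygon in which $a$ and $Ga$ are adjacent. The cone $P\subseteq K$ over this polygon is
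$$P=\{u\in W:[G^ka,u]\ge0\text{ for all }k\}.$$
The orthogonal projection $\pi$ onto $W$ commutes with $M$, so this description gives $\pi(K)\subseteq P$.

*Step 3: an unsolvable problem.* We adapt Murty's argument to $P$. The form is nondegenerate on $W$. We can thus choose $z\in W$ with $[a,z]<0$ and with $[b,z]>0$ for all other vertices $b$.

Write $z=y-x$ as in (2). Then $x-\pi x=y-\pi y=:w$. Since $M$ is the identity on $W^\perp$,
$$0=[x,y]=[\pi x,\pi y]+\|w\|^2 .$$
Both terms are nonnegative, so $w=0$ and $x,y\in P$.

For each vertex $b\ne a$ we have $[b,y]=[b,x]+[b,z]>0$. Hence $[x,y]=0$ forces $x$ to be a multiple of $a$. But then $[a,y]=[a,z]<0$, a contradiction. There is therefore no absolute vector. □

## 4. A duality with the Q-property but not the R₀-property

On $R^3_+$, the cyclic permutation of the coordinates has neither property. We shall add two dimensions so that every problem becomes solvable, while the three coordinate rays remain absolute.

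Write points of $R^5$ as $(s_1,s_2,s_3,w)$ with $w\in R^2$. Let $e_1,e_2,e_3$ be the first three unit vectors and let $e=e_1+e_2+e_3$. Let $T$ be the rotation of $R^2$ through $2\pi/3$, and put
$$M(s_1,s_2,s_3,w):=(s_3,s_1,s_2,Tw).$$
Then $M$ is orthogonal, $M^3=I$, $\operatorname{rank}(M-M^{\mathrm T})=4$, and
$$\langle x,Mx\rangle=\langle x,M^2x\rangle=\tfrac12\big(\langle e,x\rangle^2-\|x\|^2\big). \tag{4}$$
Let $A=\operatorname{diag}(4,\frac14)$ and $f(u)=\frac12\langle u,Au\rangle$. The reason for this choice is the sign of
$$\det(I+TA^{-1})=\det(A+T)=-\tfrac18 . \tag{5}$$

**Lemma 2.** *For every sufficiently small $\delta>0$ there exist a function $h\ge0$ on $R^2$ with Lipschitz gradient and $h(0)=0$, and a bi-Lipschitz homeomorphism $p$ of $R^2$ with $p(0)=0$, such that the following hold.*

(i) *For $\|v\|\le\delta$ and all $u$,*
$$f(u)+h(v)+\langle u,v\rangle+h(Tu)f(T^{-1}v)\ge0,$$
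*with equality exactly when $u=p(v)$.*

(ii) *For $r\le\delta$, the map $p(v)+A^{-1}v$ has Lipschitz constant at most $cr^2$ on the disc $\|v\|\le r$, where $c$ is independent of $r$ and $\delta$.*

**Proof.** Fix a smooth $\chi:R^2\to[0,1]$ that equals $1$ on the unit disc and vanishes outside the disc of radius $2$. Put $\mu(v)=\chi(v/\delta)f(T^{-1}v)$. Then $\mu=O(\delta^2)$, $\nabla\mu=O(\delta)$ and $\nabla^2\mu=O(1)$.

Let $\mathcal H$ be the set of $C^1$ functions $h$ such that $h(0)=0$, $\nabla h(0)=0$, $\nabla h$ is $5$-Lipschitz, and $h(v)=\frac12\langle v,A^{-1}v\rangle$ for $\|v\|\ge2\delta$. This set is nonempty and complete for the uniform distance. For $h\in\mathcal H$ define
$$\tilde h(v):=-\min_u\,\{f(u)+\langle u,v\rangle+\mu(v)h(Tu)\}.$$
For small $\delta$ the expression in braces is strongly convex in $u$. Its unique minimizer $p(v)$ satisfies
$$p(v)+A^{-1}v=-\mu(v)A^{-1}T^{\mathrm T}\nabla h(Tp(v)). \tag{6}$$
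From (6) we get $\|p(v)\|\le5\|v\|$. Taking differences in (6) then shows that $p$ is $5$-Lipschitz and that $p(v)+A^{-1}v$ has Lipschitz constant $O(\delta^2)$, uniformly in $h$. In particular, $p$ is a bi-Lipschitz homeomorphism.

By the envelope formula,
$$\nabla\tilde h(v)=-p(v)-h(Tp(v))\nabla\mu(v).$$
On the support of $\mu$, the function $h(Tp(v))$ is $O(\delta^2)$ and has Lipschitz constant $O(\delta)$. Hence $\nabla\tilde h$ has Lipschitz constant at most $4+O(\delta^2)\le5$. The other conditions for $\tilde h\in\mathcal H$ are immediate.

The map $h\mapsto\tilde h$ has Lipschitz constant at most $\sup\mu<1$ for the uniform distance. Let $h$ be its fixed point. Taking $u=0$ in the minimum shows that $h\ge0$, and the definition of $\tilde h$ gives (i). On the disc of radius $r\le\delta$ we have $\mu=O(r^2)$, $\nabla\mu=O(r)$ and $\nabla h(Tp(v))=O(r)$. Thus (6) gives (ii). □

Define two surfaces, through $e_1$ and $e_2$ respectively, by
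$$U(u):=(1,f(u),h(Tu),u),\qquad V(v):=MU(T^{-1}v)=(h(v),1,f(T^{-1}v),v).$$
For $\|v\|\le\delta$, Lemma 2(i) says that
$$\langle U(u),V(v)\rangle\ge0,\quad\text{with equality exactly when }u=p(v). \tag{7}$$
Let $\Sigma:=\{M^jU(u):\|u\|\le\delta,\ j=0,1,2\}$.

**Lemma 3.** *For small $\delta$ there is a self-dual cone $K\supseteq\Sigma$ with $M(K)=K$ and $e\in K$, whose absolute vectors are exactly the positive multiples of $e_1,e_2,e_3$.*

**Proof.** We have $\langle U(u),U(u')\rangle\ge1-\delta^2$ for $\|u\|,\|u'\|\le\delta$. Together with (7), this shows that any two elements of $\Sigma$ have a nonnegative inner product.

By (7), $\langle U(u),MU(u)\rangle=0$ means that $u=p(Tu)$. Lemma 2(ii) then gives $\|(I+A^{-1}T)u\|\le c\delta^2\|u\|$. By (5), this forces $u=0$ when $\delta$ is small. So $e_1,e_2,e_3$ are the only $s\in\Sigma$ with $\langle s,Ms\rangle=0$.

Let $C$ be the convex cone generated by $\Sigma$, and consider the circular cones
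$$\Lambda:=\{x:\sqrt{3/2}\,\|x\|\le\langle e,x\rangle\}\subseteq D:=\{x:\|x\|\le\langle e,x\rangle\}.$$
Here $\Lambda$ is the self-dual second-order cone with axis $e$. By (4), $C\subseteq D$. The cone $C_0:=C+(\Lambda\cap C^*)$ is $M$-invariant and satisfies
$$D^*\subseteq C_0\subseteq C_0^*\subseteq D .$$

We use an invariant form of the extension argument of Barker and Foran [2]. By Zorn's lemma, there is a maximal $M$-invariant convex cone $K$ with $C_0\subseteq K\subseteq K^*$. If $x\in K^*$, then $x\in D$. By (4), the vectors $x,Mx,M^2x$ can therefore be adjoined to $K$. Maximality gives $K=K^*$. Also $e\in D^*\subseteq K$.

Let $x\in K$ be absolute, scaled so that $\langle e,x\rangle=\|x\|=1$. The vector $x'=e-x$ is orthogonal to $x$. It lies in $\operatorname{int}\Lambda$, because $\langle e,x'\rangle=2$ and $\|x'\|=\sqrt2$. For $s\in\Sigma$,
$$\langle x',s\rangle\ge\|s\|-\langle x,s\rangle .$$
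If $x$ were not a positive multiple of an element of $\Sigma$, the right side would be positive on this compact set. Then $x'\in\operatorname{int}(\Lambda\cap C^*)\subseteq\operatorname{int}K$, contradicting $\langle x,x'\rangle=0$. Hence $x$ is one of $e_1,e_2,e_3$. □

**Theorem 4.** *For every $n\ge5$ there are a self-dual cone in $R^n$ and an orthogonal automorphism $M$ of it, with $M^3=I$ and $\operatorname{rank}(M-M^{\mathrm T})=4$, such that $M$ has the $\mathbf Q$-property but not the $\mathbf R_0$-property.*

**Proof.** It suffices to treat $n=5$, since we can then take $K\times R_+^{n-5}$ and $M\oplus I$. Let $K$ be the cone of Lemma 3. The $\mathbf R_0$-property fails. We prove the $\mathbf Q$-property using the Brouwer degree, for which we refer to [5].

*Step 1: a map of degree one.* By Moreau's decomposition, each $z\in R^5$ is uniquely of the form $y-x$ with $x,y\in K$ and $\langle x,y\rangle=0$. The vectors $x$ and $y$ depend continuously on $z$. Writing $t^\pm=\max(\pm t,0)$, put
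$$\ell:=\langle e,x\rangle-1,\qquad H(z):=y-Mx-\ell^+e .$$
Suppose that $(1-t)z+tH(z)=0$ with $0\le t\le1$. Taking the inner product with $x$ gives
$$(1-t)\|x\|^2+t\langle x,Mx\rangle+t\ell^+\langle e,x\rangle=0,$$
and all three terms are nonnegative. For $t<1$ we get $z=0$. For $t=1$ we get $z=s(Me_i-e_i)$ with $0\le s\le1$. Thus $\deg(H,\Omega,0)=1$, where $\Omega$ is the open ball of radius $2$.

Suppose that LCP$(M,q)$ has no solution. Then neither has LCP$(M,\varepsilon q)$ for any $\varepsilon>0$. Every solution of
$$H(z)=\varepsilon q,\qquad z\in\Omega, \tag{8}$$
therefore has $\ell>0$. By compactness, as $\varepsilon\to0$ these solutions approach the set of three points $Me_i-e_i$. For small $\varepsilon$ their total degree is $1$.

We shall reach a contradiction by showing that the solutions near each of the three points contribute at most $0$. Since $H$ commutes with $M$ and the argument applies to any unsolvable $q$, we need only consider $e_2-e_1$.

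*Step 2: coordinates near $e_2-e_1$.* For small $v\in R^2$ put
$$a(v):=MV\big(p^{-1}(T^{-1}v)\big),\qquad b(v):=M^{-1}U\big(p(Tp(v))\big).$$
These are Lipschitz maps into $\Sigma$ with $a(0)=b(0)=e_3$. By (7),
$$U(p(v))\perp V(v),\qquad a(v)\perp V(v),\qquad U(p(v))\perp b(v).$$
Hence, for small $\zeta=(\sigma,\tau,\theta,v)\in R^5$, the vectors
$$x=(1+\sigma)U(p(v))+\theta^-a(v),\qquad y=(1+\tau)V(v)+\theta^+b(v)$$
belong to $K$ and are orthogonal.

We write $\approx$ between two maps when their difference vanishes at $\zeta=0$ and its Lipschitz constant tends to zero on shrinking balls about $0$. Lemma 2 gives
$$x\approx(1+\sigma,0,\theta^-,-A^{-1}v),\qquad y\approx(0,1+\tau,\theta^+,v).$$
Thus
$$z=y-x\approx(-1-\sigma,\ 1+\tau,\ \theta,\ (I+A^{-1})v).$$
By the Lipschitz inverse function theorem, $\zeta\mapsto z$ is a homeomorphism from a neighbourhood of $0$ onto a neighbourhood of $e_2-e_1$. It reverses orientation.

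In these coordinates $\ell\approx\ell_0:=\sigma+\theta^-$, and
$$\Phi(\zeta):=y-Mx-\ell e\ \approx\ \Phi_0(\zeta):=\big(-\theta^--\ell_0,\ \tau-\sigma-\ell_0,\ \theta^+-\ell_0,\ (I+TA^{-1})v\big).$$
The map $\Phi_0$ agrees with a linear map $L_+$ for $\theta\ge0$ and with a linear map $L_-$ for $\theta\le0$. Their blocks in the variables $(\sigma,\tau,\theta)$ are, respectively,
$$\begin{pmatrix}-1&0&0\\-2&1&0\\-1&0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-1&0&2\\-2&1&1\\-1&0&1\end{pmatrix}.$$
By (5), $\det L_+=\frac18$ and $\det L_-=-\frac18$.

Fix a ball $B$ about $0$ inside the coordinate neighbourhood, on which $r:=\Phi-\Phi_0$ and $\ell-\ell_0$ have Lipschitz constant $\eta$, where $\eta\le\frac1{10}$ and $\eta\|L_\pm^{-1}\|\le\frac1{20}$.

*Step 3: counting solutions.* The solutions of (8) in $B$ are the solutions of $\Phi(\zeta)=\varepsilon q$ with $\ell>0$. Near each of them $H$ agrees with $\Phi$. The map $\Phi$ is injective on each of the half-balls $\theta\ge0$ and $\theta\le0$, so each half-ball contains at most one solution.

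Since the coordinates reverse orientation, a solution of (8) with $\theta>0$ has index $-1$, and one with $\theta<0$ has index $+1$. At a solution with $\theta=0$, the index of $\Phi$ equals the degree of $\Phi_0$ at zero. This is $0$, because the third component of $\Phi_0$ minus the first is $|\theta|$, so that $\Phi_0$ is not onto.

It remains to show that a solution $\zeta$ with $\theta=-d<0$ is accompanied by one with $\theta>0$. Put $\zeta^*=\zeta+d(2,3,2,0)$. Its $\theta$-coordinate is $d$, and
$$\Phi_0(\zeta^*)=\Phi_0(\zeta),\qquad \ell_0(\zeta^*)=\ell_0(\zeta)+d .$$
For small $\varepsilon$, the closed ball of radius $d/4$ about $\zeta^*$ lies in $B\cap\{\theta>0\}$. Its points are within $5d$ of $\zeta$. The map
$$\xi\mapsto\zeta^*+L_+^{-1}\big(r(\zeta)-r(\xi)\big)$$
is therefore a contraction of this ball into itself. Its fixed point $\zeta'$ satisfies $\Phi(\zeta')=\Phi(\zeta)$ and
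$$\ell(\zeta')\ge\ell(\zeta)+d-\tfrac d4-5\eta d>0 .$$
So $\zeta'$ is a solution of (8) of index $-1$.

The contribution near each of the three points is thus at most $0$, contradicting Step 1. □

## 5. Dualities of a homogeneous cone

A proper cone is *homogeneous* if $\operatorname{Aut}(K)$ acts transitively on its interior. It is *symmetric* if it is also self-dual for some inner product. Let $\mathfrak g$ be the Lie algebra of $\operatorname{Aut}(K)$.

We use two standard facts about a Lie algebra of matrices [4, Chapter I]. It has a largest ideal $\mathfrak n$ consisting of nilpotent matrices. If $\mathfrak n=0$, it is the direct sum of its centre and a semisimple ideal.

**Lemma 4.** *If a proper cone has a rotational duality, then $\mathfrak n=0$.*

**Proof.** For $X\in\mathfrak g$ put $X^\sharp=M^{-1}X^{\mathrm T}M$, so that $[Xu,v]=[u,X^\sharp v]$. Transposition carries $\operatorname{Aut}(K)$ onto $\operatorname{Aut}(K^*)$, so $X\mapsto-X^\sharp$ is an automorphism of $\mathfrak g$. So is $X\mapsto GXG^{-1}$. Both maps preserve nilpotency, and hence both preserve $\mathfrak n$.

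Define $W_0=R^n$ and $W_{j+1}=\operatorname{span}(\mathfrak nW_j)$. These subspaces are $G$-invariant, and by Engel's theorem they decrease to zero. Let $j$ be the largest index with $W_j\cap K\ne\{0\}$.

Let $a\in W_j\cap K$ and $X\in\mathfrak n$. If $Xa\ne0$, then the leading coefficient of the polynomial $t\mapsto e^{tX}a$ is a nonzero element of $W_{j+1}\cap K$. This is impossible, so $\mathfrak n$ annihilates $W_j\cap K$.

Suppose that $\mathfrak n\ne0$. Then $j\ge1$, since $K$ spans $R^n$. By Observation 1(c), $W_j\cap K$ contains a nonzero $a$ with $Ga=a$. Writing $a=\sum_iX_iu_i$ with $X_i\in\mathfrak n$, we obtain
$$[a,a]=\sum_i[u_i,X_i^\sharp a]=0 .$$
This contradicts Proposition 2. □

**Theorem 5.** *For a homogeneous proper cone $K$, the following are equivalent:*

(i) *$K$ is symmetric.*

(ii) *$K$ has a duality with the $\mathbf R_0$-property.*

(iii) *$K$ has a duality $M$ with the $\mathbf Q$-property for which $M^{-1}M^{\mathrm T}$ is diagonalizable over the complex numbers.*

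**Proof.** If (i) holds, the Gram matrix of a self-dualizing inner product satisfies (ii) and (iii).

Assume (ii) or (iii). By Proposition 3 and Lemma 4, $\mathfrak n=0$. Thus $\mathfrak g=\mathfrak z\oplus\mathfrak s$, where $\mathfrak z$ is the centre and $\mathfrak s$ is semisimple. That such a homogeneous cone is self-dual goes back to Koszul [12] and Vinberg [21]. We include the argument.

The identity component $\Gamma$ of $\operatorname{Aut}(K)$ is transitive on $\operatorname{int}K$. Let $\mathcal A$ be the algebra of all matrices commuting with $\mathfrak g$. An element of $\mathcal A$ near $I$ maps the orbit $\operatorname{int}K$ onto an orbit that meets it, and hence onto itself. Therefore $\mathcal A=\mathfrak z$. This algebra is commutative, and it has no nonzero nilpotent element because $\mathfrak n=0$. It is thus a product of copies of the real and complex fields.

Suppose that there were a complex factor, with identity $P$ and imaginary unit $J$. The limit $e^{-t(I-P)}\to P$ as $t\to\infty$ would give $P(K)\subseteq K$. The identity $e^{\pi J}=I-2P$ would then give $-P(K)\subseteq K$, contradicting pointedness. So $\mathfrak z$ is spanned by complementary projections that commute with $\mathfrak s$.

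Fix a Cartan decomposition $\mathfrak s=\mathfrak k+\mathfrak p$. The range of each of these projections has an inner product for which $\mathfrak k$ is skew and $\mathfrak p$ is symmetric [16]. For the orthogonal sum of these inner products, $\Gamma$ is closed under adjoints.

Let $K'$ be the dual of $K$ for this inner product. The adjoint of a group that is transitive on $\operatorname{int}K$ is transitive on $\operatorname{int}K'$ [6, Section I.3]. Hence both interiors are orbits of $\Gamma$. They intersect, since otherwise separation would give a nonzero $v\in K\cap(-K')$, and such a $v$ has $\|v\|^2\le0$. Thus $K=K'$. □

## An open problem

Proposition 3 shows that every duality with the $\mathbf R_0$-property is rotational. The same holds for a duality with the $\mathbf Q$-property under the hypotheses of Theorem 2 or Theorem 3, and the matrix of Theorem 4 is rotational as well. We do not know whether every duality with the $\mathbf Q$-property is rotational. By Proposition 3, the issue is whether $M^{-1}M^{\mathrm T}$ can have a nontrivial Jordan block. If it cannot, the diagonalizability assumption in Theorem 5(iii) can be dropped.
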